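# A Short Proof of the COCO Regret Bound, with a Corrected Constraint Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound for COCO, the algorithm of Narasimhan (2018) for classification with convex, Lipschitz losses and constraints on the confusion matrix. The proof is a one-step potential inequality followed by two substitutions. It uses no duality gap, averaged multiplier, penalty function or strong duality. Under the original guarantees on the Frank-Wolfe step, we recover the published loss bound exactly. We recover the published constraint bound exactly when the averaged empirical confusion matrix is achievable under the data distribution, a condition that the original proof uses without stating. Without this condition, we show that the published constraint bound can fail, and prove it with one additional estimation term.

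## 1 Introduction

Many classification tasks require minimizing one function of the confusion matrix while keeping several others below given thresholds. For convex functions, the COCO algorithm [9] does this by alternating a Frank-Wolfe minimization of the Lagrangian with a gradient step on the multipliers. The main theorem of [9] bounds the excess loss and the constraint violations of the resulting randomized classifier, in terms of the errors of the Frank-Wolfe step.

In this paper, we prove that theorem directly from the multiplier update. The argument yields the loss bound as published, and the constraint bound with an extra term $\Delta$ (Theorem 1). This term vanishes when the average of the empirical confusion matrices is the true confusion matrix of some classifier, which is the case covered by the original proof. The published constraint bound also holds when the Frank-Wolfe error is obtained, through Lipschitz continuity, from a guarantee on true confusion matrices (Proposition 2). We do not prove it under the published hypotheses alone, because in that generality it is false (Proposition 3).

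**Related work.** The analyses of this type of algorithm that we know have two stages. The first is a regret bound for the multipliers, such as that of Zinkevich [13], whose usual proof sums by parts and estimates $\sum_t t^{-1/2}$. The second converts regret into optimality and feasibility. In [9], and in the related analyses [1, 4], this is done by showing that the averaged iterates form an approximate saddle point.

The shortest conversion we know comes from the literature on primal recovery for dual methods [3, 7, 11, 12]. See in particular Proposition 3.1 of Gladin et al. [7], which allows inexact minimization. There, one maximizes over the multipliers to obtain a penalized objective, and then separates the loss from the penalty using strong duality. Later work on confusion matrix constraints [5, 10] analyzes different algorithms.

Our proof shortens both stages. We choose a potential in which the two error terms of a gradient step cancel, so that the first stage is a single telescoping sum. In the second stage, we compare every iterate with one number, the optimal *dual* value. This removes the saddle point, the averaged multiplier, the penalty and strong duality.

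The ingredients are classical. Potential proofs for gradient methods are surveyed by Bansal and Gupta [2], our Lemma 4 sums to Zinkevich's bound, and the two test multipliers are those of [9]. Our contributions are the shorter argument and the treatment of $\Delta$.

## 2 Problem Setup

Let $D$ be a distribution over $\mathcal X\times[n]$, and let $S\sim D^m$ be a sample. A randomized classifier $h$ has confusion matrix
$$C^D_{ij}[h]=\mathbf P(Y=i,\ h(X)=j),$$
and $\mathcal C_D$ is the set of all such matrices. The confusion matrix of a mixture of classifiers is the corresponding mixture of their confusion matrices.

The loss is $L(h)=\psi(C^D[h])$, and the constraint functions are $g_k(h)=\phi_k(C^D[h])$. We write $h^*$ for a minimizer of $L$ subject to $g_k(h)\le\epsilon_k$ for all $k\in[K]$.

Throughout, we make the assumptions used in the proof in [9]:

- The functions $\psi,\phi_1,\dots,\phi_K:[0,1]^{n\times n}\to\mathbb R$ are convex and $G$-Lipschitz in a norm $\|\cdot\|$. One may take the $\ell_1$ norm, but any norm will do.
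- For all $C$, we have $\sum_k(\phi_k(C)-\epsilon_k)^2\le KR^2$.
- The dual function $q$ below has a maximizer $\lambda^*$ over $\mathbb R_+^K$.

The Lagrangian and the dual function are
$$
\mathcal L(C,\lambda)=\psi(C)+\sum_{k=1}^K\lambda_k\big(\phi_k(C)-\epsilon_k\big),
\qquad
q(\lambda)=\inf_{C\in\mathcal C_D}\mathcal L(C,\lambda).
$$
Let $q^*=q(\lambda^*)$. Since $h^*$ is feasible,
$$
q^*\le\mathcal L(C^D[h^*],\lambda^*)\le L(h^*). \tag{1}
$$

## 3 Regret Bound for COCO

We follow the statements in the appendix of [9], writing $\lambda^t$ for the multiplier used in iteration $t$. The map $\Pi$ clips each coordinate to $[0,B]$.

> **Algorithm 1: COCO** [9]
>
> 1. **Input:** $\psi,\phi_1,\dots,\phi_K$, sample $S$, bound $B>0$, $\tau\in\mathbb N$
> 2. **Initialize:** $\lambda^1=0$
> 3. **For** $t=1$ **to** $T=\tau m$:
>    - $(\widehat C^t,h^t)\leftarrow\text{FrankWolfe}(\mathcal L(\cdot,\lambda^t),S)$
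>    - $a^t_k=\phi_k(\widehat C^t)-\epsilon_k$ for all $k\in[K]$
>    - $\lambda^{t+1}=\Pi(\lambda^t+a^t/\sqrt t)$
> 4. **Output:** the uniform mixture $\bar h$ of $h^1,\dots,h^T$

Here $\widehat C^t\in[0,1]^{n\times n}$ is an empirical estimate of $C^D[h^t]$. We set
$$
\bar C=\frac1T\sum_{t=1}^T\widehat C^t,
\qquad
\rho=\frac{KB^2+2KR^2}{2\sqrt{\tau m}},
\qquad
\Delta=(1+\|\lambda^*\|_1)\,G\inf_{C\in\mathcal C_D}\|\bar C-C\|.
$$

**Theorem 1** (Regret Bound for COCO). *Let $\delta\in(0,1]$ and $B\ge2\max_k\lambda_k^*$. Suppose that, for some $\theta=\theta(\delta,m)$ and $\xi=\xi(\delta,m)$, with probability at least $1-\delta$ every iteration satisfies*
$$
\mathcal L(\widehat C^t,\lambda^t)\le q(\lambda^t)+\theta
\qquad\text{and}\qquad
\|C^D[h^t]-\widehat C^t\|\le\xi. \tag{2}
$$
*Then, with probability at least $1-\delta$,*
$$
L(\bar h)\le L(h^*)+\rho+\theta+G\xi, \tag{3}
$$
$$
g_k(\bar h)\le\epsilon_k+\frac2B(\rho+\theta+\Delta)+G\xi\qquad\forall k\in[K], \tag{4}
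$$
*and $\Delta\le(1+\|\lambda^*\|_1)G\xi$. If $\bar C\in\mathcal C_D$, then $\Delta=0$.*

The proof is in Appendix A.1. It shows that $\mathcal L(\bar C,u)\le q^*+\theta+\rho$ for every $u\in[0,B]^K$. The choice $u=0$ gives (3), and the choice $u=\lambda^*+\frac B2e_k$ gives (4).

The step size $1/\sqrt t$ is the one that produces the constant in [9]. Other scales are covered at the end of Appendix A.1.

## 4 The Published Constraint Bound

Inequality (3) is the loss bound of [9]. The constraint bound stated there is (4) without $\Delta$:
$$
g_k(\bar h)\le\epsilon_k+\frac2B(\rho+\theta)+G\xi\qquad\forall k\in[K]. \tag{5}
$$

The derivation in [9], just before its inequality (7), bounds $\mathcal L(\bar C,\lambda^*)$ from below by the minimum of $\mathcal L(\cdot,\lambda^*)$ over $\mathcal C_D$. This is justified when $\bar C\in\mathcal C_D$, and Theorem 1 then gives (5). However, an empirical confusion matrix need not belong to $\mathcal C_D$, since even its row sums may differ from the class probabilities.

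There is a second situation in which no correction is needed. A natural way to verify (2) is to bound the suboptimality of the true confusion matrix of $h^t$, as in the Frank-Wolfe analysis of [8], and then pass to $\widehat C^t$. The resulting $\theta$ is already large enough.

**Proposition 2** (Guarantee on True Confusion Matrices). *Let $B\ge2\max_k\lambda_k^*$. On any sample for which every iteration satisfies*
$$
\mathcal L(C^D[h^t],\lambda^t)\le q(\lambda^t)+\theta_0
\qquad\text{and}\qquad
\|C^D[h^t]-\widehat C^t\|\le\xi,
$$
*the bounds (2), (3) and (5) hold with $\theta=\theta_0+(1+KB)G\xi$.*

The hypotheses (2) by themselves do not imply (5), even for the actual Frank-Wolfe routine.

**Proposition 3** (Failure of the Uncorrected Bound). *There is a strictly feasible binary problem with a linear loss, two linear constraints and $\lambda^*=0$, with the following property. For $m=514$, $B=1/m$ and all sufficiently large $\tau$, COCO with a plug-in cost-sensitive learner satisfies (2) with $\theta=0$ and $\xi=1/8$ with probability at least $1/4$. With these values of $\theta$ and $\xi$, it violates (5) on every sample.*

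The example uses a small $B$, which the published theorem allows. Since $\|\lambda^*\|_1\le KB/2$, the right side of (4) exceeds that of (5) by at most $(K+2/B)G\xi$. For fixed $B$ and $K$, the correction therefore changes only the constant multiplying $\xi$, and does not affect consistency or rates.

## 5 Conclusion

The corrected regret bound for COCO follows from one telescoping inequality and the definition of the optimal dual value. The proof does not use the matrix structure of $C$. It therefore applies unchanged to the tuples of group-wise confusion matrices used for fairness constraints in [9], under the same assumptions on those tuples.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

**Theorem** (Regret Bound for COCO, Restated). *If $B\ge2\max_k\lambda_k^*$, then on every sample for which (2) holds in all iterations, (3) and (4) hold and $\Delta\le(1+\|\lambda^*\|_1)G\xi$.*

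For $u\in[0,B]^K$, define
$$
d_t=\|\lambda^t-u\|_2^2,
\qquad
V_t=\frac{\sqrt t}{2}\big(KB^2+2KR^2-d_{t+1}\big).
$$
Then $V_0=0$ and $V_T\le T\rho$.

**Lemma 4.** *For each $t\in[T]$, we have $\langle a^t,u-\lambda^t\rangle\le V_t-V_{t-1}$.*

*Proof.* Clipping moves no coordinate away from $u$, so
$$d_{t+1}\le d_t-\frac{2}{\sqrt t}\langle a^t,u-\lambda^t\rangle+\frac{KR^2}{t}.$$
Since also $d_t\le KB^2$ and $\sqrt t-\sqrt{t-1}\ge\frac1{2\sqrt t}$,
$$
V_t-V_{t-1}
=\underbrace{\frac{\sqrt t-\sqrt{t-1}}2\big(KB^2+2KR^2-d_t\big)}_{\ge\ KR^2/(2\sqrt t)}
+\underbrace{\frac{\sqrt t}2\,(d_t-d_{t+1})}_{\ge\ \langle a^t,u-\lambda^t\rangle-KR^2/(2\sqrt t)}.
\qquad\square
$$

*Proof of Theorem 1.* By (2), the inequality $q(\lambda^t)\le q^*$ and Lemma 4,
$$
\mathcal L(\widehat C^t,u)=\mathcal L(\widehat C^t,\lambda^t)+\langle a^t,u-\lambda^t\rangle\le q^*+\theta+V_t-V_{t-1}.
$$
Averaging over $t$ and using convexity of $\mathcal L(\cdot,u)$ gives
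$$
\mathcal L(\bar C,u)\le q^*+\theta+\rho\qquad\forall u\in[0,B]^K. \tag{6}
$$

Taking $u=0$ and using (1),
$$
\psi(\bar C)\le L(h^*)+\theta+\rho.
$$
Taking $u=\lambda^*+\frac B2e_k$, which lies in $[0,B]^K$,
$$
\frac B2\big(\phi_k(\bar C)-\epsilon_k\big)\le\theta+\rho+q^*-\mathcal L(\bar C,\lambda^*)\le\theta+\rho+\Delta.
$$
The last step holds because $\mathcal L(\cdot,\lambda^*)$ is $(1+\|\lambda^*\|_1)G$-Lipschitz and is at least $q^*$ on $\mathcal C_D$.

Finally, averaging the second part of (2) gives $\|C^D[\bar h]-\bar C\|\le\xi$. This bounds $\Delta$. It also shows that replacing $\bar C$ by $C^D[\bar h]$ changes $\psi$ and each $\phi_k$ by at most $G\xi$, which yields (3) and (4). $\square$

**Other step sizes.** For the step size $\eta/\sqrt t$ with $\eta>0$, use $V_t=\frac{\sqrt t}{2\eta}(KB^2+2\eta^2KR^2-d_{t+1})$. The same cancellation occurs, and the theorem holds with $\rho=(KB^2/\eta+2\eta KR^2)/(2\sqrt T)$.

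### A.2 Proof of Proposition 2

The function $\mathcal L(\cdot,\lambda^t)$ is $(1+KB)G$-Lipschitz. Hence (2) holds with the stated $\theta$, and (3) follows from Appendix A.1.

Write $C^t=C^D[h^t]$. We have $|\phi_j(\widehat C^t)-\phi_j(C^t)|\le G\xi$ for all $j$, and $\|\lambda^t-\lambda^*\|_1\le KB$. Therefore
$$
\langle a^t,\lambda^t-\lambda^*\rangle
\le\mathcal L(C^t,\lambda^t)-\mathcal L(C^t,\lambda^*)+KBG\xi
\le(q^*+\theta_0)-q^*+KBG\xi\le\theta,
$$
where the second step uses $C^t\in\mathcal C_D$. Adding Lemma 4 with $u=\lambda^*+\frac B2e_k$ gives
$$
\frac B2a^t_k\le\theta+V_t-V_{t-1}.
$$
By averaging and convexity, $\phi_k(\bar C)\le\epsilon_k+\frac2B(\theta+\rho)$. Since $\|C^D[\bar h]-\bar C\|\le\xi$, we obtain (5). $\square$

### A.3 Proof of Proposition 3

**The problem.** Let $\mathcal X$ be a single point and let $Y$ be uniform on $\{1,2\}$. Take
$$
\psi(C)=C_{12}+C_{21},
\qquad
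\phi_j(C)=C_{1j}+C_{2j},
\qquad
\epsilon_j=\tfrac34\quad(j=1,2).
$$
The assumptions hold in the $\ell_1$ norm with $G=1$ and $R=2$. Every classifier has loss $\frac12$, and predicting a uniformly random label is strictly feasible. Moreover,
$$
q(\lambda)=\tfrac12+\min(\lambda_1,\lambda_2)-\tfrac34(\lambda_1+\lambda_2)\le\tfrac12-\tfrac14(\lambda_1+\lambda_2),
$$
so $\lambda^*=0$ and every $B>0$ is allowed. Let $s=257$, $m=2s$ and $B=1/m$.

**The iterates.** The Frank-Wolfe routine [6], in the form of Algorithm 5 of [9] with one group, splits $S$ into halves $S_1$ and $S_2$. In inner step $r$, it trains a cost-sensitive classifier on $S_2$, using the gradient of the Lagrangian as the cost matrix. It then mixes this classifier in with weight $2/(r+1)$. Confusion matrices are estimated on $S_1$.

In our problem the costs are $W_{ij}=\mathbf 1(i\ne j)+\lambda^t_j$. The plug-in learner thus predicts the label $j$ that minimizes $\lambda^t_j$ plus the frequency of $Y\ne j$ in $S_2$. As $s$ is odd, the two frequencies differ by at least $1/s$, whereas $|\lambda^t_1-\lambda^t_2|\le B<1/s$. So the learner always predicts the majority label $y$ of $S_2$.

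The first inner step has weight one, so every $h^t$ is the constant classifier $y$. Hence $g_y(\bar h)=1$ on every sample.

**The hypotheses hold.** Let $p$ be the frequency of $y$ in $S_1$. By independence of the two halves, $sp$ is Binomial$(s,\frac12)$. For every $t$,
$$
\mathcal L(\widehat C^t,\lambda^t)-q(\lambda^t)
=\tfrac12-p+\lambda^t_y-\min(\lambda^t_1,\lambda^t_2)\le\tfrac12-p+B,
$$
$$
\|C^D[h^t]-\widehat C^t\|_1=2\,\big|p-\tfrac12\big|.
$$
If $p>\frac12$, then $p\ge\frac12+\frac1{2s}=\frac12+B$. So (2) holds with $\theta=0$ and $\xi=\frac18$ whenever $\frac12<p\le\frac12+\frac1{16}$. By symmetry and Chebyshev's inequality, this event has probability at least $\frac12-\frac{64}s>\frac14$. The hypotheses of the published theorem are therefore met with $\delta=\frac34$.

**The conclusion fails.** Choose $\tau$ large enough that $\rho<B/16$. The right side of (5) is then less than $\frac34+\frac18+\frac18=1=g_y(\bar h)$. $\square$
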